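# Input Perturbation Attains the Optimal Rate of Central Differential Privacy beyond Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy can be required of a trained model (the central model) or of each submitted record (the local model). Input perturbation aims at both: individuals add noise to their own records, and the data center trains deterministically. A privacy proof at useful noise levels is known for quadratic losses. For general margin losses, Kang et al. stated an excess empirical risk of $O(d\log^2 n\log(1/\delta)/(n^2\epsilon^2))$. We show that their privacy theorem is false. For logistic regression, every level of independent feature noise that makes the minimizer private forces risk $\Omega(1/n)$.

We then prove that one more noise coordinate per record repairs the method and improves the stated bound. Noise of variance $\Theta(\log(1/\delta)/(n\epsilon^2))$ makes plain gradient descent $(\epsilon,\delta)$-differentially private, in all dimensions up to order $n^2\epsilon^2/\log(1/\delta)$. The excess risk is the optimal $O(d\log(1/\delta)/(n^2\epsilon^2))$, plus a bias term that extrapolation reduces to any fixed order for smooth losses. In high dimension, the local privacy of the records is also the best possible at this accuracy. The analysis extends to convex risks that satisfy the Polyak–Łojasiewicz condition.

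**Keywords:** differential privacy, input perturbation, empirical risk minimization, privacy amplification

## 1 INTRODUCTION

A model fitted to personal data can reveal its training records, and so can a breach of the data center that stores them. The usual methods for differentially private empirical risk minimization (DP-ERM) perturb the output, the objective or the gradient [2, 4, 13, 18]. They protect the model, but the center holds the records in the clear. Local privacy protects the records, at a large cost in accuracy.

Input perturbation lies between these models. Each individual sends a slightly noisy record, and the center runs a non-private learner. One hopes that the $n$ small noises accumulate into a strong guarantee for the model. For sums and quadratic losses this works because the relevant noise adds up linearly [8, 10]. For other losses, each noise vector is multiplied by a slope of the loss. That slope depends on the noise itself and on the trained model.

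Kang et al. [12] considered losses of the form $\ell(y\theta^Tx)$. Throughout, write
$$B=\frac{\log(1/\delta)}{\epsilon^2}.$$
Their main result states that, with $T$ gradient steps, noise of variance of order $TB/n^2$ gives $(\epsilon,\delta)$-DP and excess risk $O(dB\log^2n/n^2)$. We refute the privacy claim and prove a better risk bound for a slightly modified method.

### Contributions of This Paper

**Central Privacy from Input Noise Alone.** Each individual perturbs her feature vector and one scalar offset with variance $\Theta(B/n)$. We prove that gradient descent on these data is $(\epsilon,\delta)$-DP. The variance does not depend on $T$, and the center uses no randomness. The offset cannot be omitted.

**Optimal Risk and Optimal Local Privacy.** With $k$ noisy copies of each record, the excess risk is $O(dB/n^2+(B/n)^{2k})$. The first term matches the lower bound for all centrally private algorithms and has no factor $\log^2 n$. The noise variance on each record exceeds that of [12] by a factor of order $n/T$. In high dimension, no equally accurate one-round protocol has a local privacy parameter of smaller order.

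**Beyond Strong Convexity.** For strictly decreasing convex losses, we obtain risk $O((\sqrt{dB}+B)/n)$ without strong convexity. Under the Polyak–Łojasiewicz (PL) condition with constant $\mu$, we obtain $O((dB+B^2)/(\mu n^2))$.

**Table 1.** Noise and excess empirical risk. Constants of the loss are omitted.

| | Perturbation | Objective | Noise variance on a record | Excess empirical risk |
|---|---|---|---|---|
| [2, 18] | gradient | strongly convex | none | $\tilde O(dB/n^2)$ |
| [10] | input | quadratic loss | $B/n$ (linear term) | $\sqrt{dB}/n$ |
| [12] | input | margin loss, strongly convex | $TB/n^2$ (not private) | $dB\log^2n/n^2$ (stated) |
| Theorems 1, 2 | input | margin loss with ridge | $B/n$ | $dB/n^2+(B/n)^{2k}$ |
| Theorems 3, 4 | input | margin loss, convex | $B/n$ | $(\sqrt{dB}+B)/n$ |
| Theorems 3, 4 | input | margin loss, convex and PL | $B/n$ | $(dB+B^2)/(\mu n^2)$ |

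Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 describes the method, and Section 5 states its guarantees. Section 6 gives lower bounds, and Section 7 concludes. The proofs are in the Appendix.

## 2 RELATED WORK

Output and objective perturbation for ERM were developed in [4, 13]. The analysis of objective perturbation recovers the noise from the optimality condition and changes variables. Our proof starts from the same idea, although here the model does not determine the noise. Gradient perturbation achieves $\tilde O(dB/n^2)$ under strong convexity [2] and under the PL condition [18]. Watkins and Arora [19] proved that finitely many gradient steps on a linearly perturbed objective are private. Our Lemma 4 plays the corresponding role for perturbed inputs.

The closest result is due to Fukuchi, Tran and Sakuma [10]. They perturb the coefficients of a quadratic loss with variance proportional to $1/n$ and reduce the analysis to objective perturbation. They leave other losses open. Theorems 1–4 answer this question for smooth convex margin losses, including the logistic loss.

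The proof in [12] treats each gradient step as a fresh Gaussian mechanism. However, the noise is drawn only once, and it also enters the derivative of the loss. Theorem 5 shows that the conclusion of that proof fails.

Amplification by iteration [9] also provides local and central guarantees together, but individuals must compute gradients at successive iterates. Our protocol has one round. Dufraiche et al. [7] correct the bias of learning from Gaussian-perturbed records under a purely local guarantee. We correct it by extrapolating in the noise variance, an idea taken from the SIMEX method of Cook and Stefanski [5]. Our lower bound on local privacy is an application of known techniques [1, 6].

## 3 PRELIMINARIES

### 3.1 Notations and Basic Definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. A record is a pair $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. We put $u_i=y_ix_i$. Two datasets of size $n$ are *adjacent* if they differ in one record. We assume $0<\epsilon\le1$ and $0<\delta\le1/2$.

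**Definition 1 (Central privacy [8]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$$
for all adjacent $S,S'$ and all events $E$.

**Definition 2 (Local concentrated privacy [3]).** A randomizer $Q$ is locally $\rho$-zCDP if, for every $a>1$ and any two records, the Rényi divergence of order $a$ between the two output laws is at most $a\rho$.

### 3.2 Losses and Objectives

The empirical risk and its ridge-regularized version are
$$F_0(\theta)=\frac1n\sum_{i=1}^n\ell(\theta^Tu_i),\qquad F(\theta)=F_0(\theta)+\frac\Delta2\|\theta\|^2,\qquad F^*=\min F .$$
A single margin loss is never strongly convex in $\theta$ when $d\ge2$. As in [4], strong convexity therefore comes from the ridge term.

**Assumption 1.** The loss $\ell:\mathbb R\to\mathbb R$ is twice differentiable, with $|\ell'|\le G$, $0\le\ell''\le L$ and $\ell'(0)\ne0$. Its second derivative is Lipschitz.

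The logistic loss $\ell(t)=\log(1+e^{-t})$ satisfies Assumption 1. If $\ell'(0)=0$, then $\theta=0$ is optimal for every dataset, so that case is trivial.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\ell$, $\Delta$ and the number of copies $k$. In Section 5.3 they depend only on $\ell$ and the radius $D$. They never depend on $n,d,\epsilon,\delta,T$ or the data.

## 4 DIFFERENTIALLY PRIVATE ERM WITH PERTURBED INPUTS AND OFFSETS

Individual $i$ draws a Gaussian vector $(z_i,b_i)\in\mathbb R^{d}\times\mathbb R$ and sends $v_i=u_i+z_i$ and $b_i$. She does not send her label. The center minimizes
$$\hat F(\theta)=\frac1n\sum_{i=1}^n\ell(\theta^Tv_i+b_i)+r(\theta).\tag{1}$$
Except in Section 5.3, we take $r(\theta)=\frac\Delta2\|\theta\|^2$ and $R=2G/\Delta$.

**Algorithm 1.** The parameters are $k,\sigma,T$ and the step size $\alpha$.

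1. For $j=1,\dots,k$, in parallel:
   - Each individual independently draws $(z_i,b_i)\sim\mathcal N(0,j\sigma^2I_{d+1})$ and sends $(u_i+z_i,b_i)$.
   - Starting from $\theta_0=0$, the center performs $T$ steps $\theta_{t+1}=\theta_t-\alpha\nabla\hat F(\theta_t)$.
   - It projects $\theta_T$ onto the ball of radius $R$ and calls the result $\theta^{(j)}$.
2. Return $\theta_{\rm priv}=\sum_{j=1}^k(-1)^{j-1}\binom kj\theta^{(j)}$.

For $k=1$ this is ordinary training on one noisy dataset. For $k=2$ the output is $2\theta^{(1)}-\theta^{(2)}$, which cancels the leading bias.

The offsets have the following purpose. Replace $(z_i,b_i)$ by $(z_i+w_i,\,b_i-\theta^Tw_i)$. No margin at $\theta$ changes, so the gradient at $\theta$ changes linearly in the vectors $w_i$. Small changes to the noise of $n-1$ individuals can therefore cancel the influence of the remaining record exactly. Without offsets, this is possible only in directions orthogonal to $\theta$.

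## 5 THEORETICAL ANALYSIS

### 5.1 Differential Privacy

**Theorem 1.** *Let Assumption 1 hold and fix $k\ge1$. There are constants $C_0,C_1,\alpha>0$ such that Algorithm 1 is $(\epsilon,\delta)$-DP whenever*
$$\sigma^2=C_0\frac{\log(1/\delta)}{n\epsilon^2},\qquad n\ge C_1\big(B+\sqrt{dB}\big),\tag{2}$$
*and $T\ge C_1\log(n/\delta)$.*

The proof is in Appendix A.1. The condition on $n$ says only that the risk bound (3) below is at most a small constant. In particular, $d$ may be of order $n^2/B$. The noise on a record then has norm of order $\sqrt n$, while the record has norm at most one.

The messages of one individual form a Gaussian mechanism. They are locally $\rho$-zCDP with
$$\rho=\frac{2k}{\sigma^2}=O\Big(\frac{n\epsilon^2}{\log(1/\delta)}\Big).$$
For fixed $\epsilon$ this is a weak guarantee. Theorem 6 shows that it cannot be improved in high dimension.

### 5.2 Excess Empirical Risk Bound

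**Theorem 2.** *Assume the conditions of Theorem 1. If $k\ge2$, assume also that $\ell$ has bounded continuous derivatives of orders $1,\dots,2k+2$. Then, for every dataset,*
$$\mathbb E F(\theta_{\rm priv})-F^*\le C\left[\frac{d\log(1/\delta)}{n^2\epsilon^2}+\Big(\frac{\log(1/\delta)}{n\epsilon^2}\Big)^{2k}\right].\tag{3}$$
*In particular, the risk is $O(d\log(1/\delta)/(n^2\epsilon^2))$ if $k=1$ and $d\ge B$, or if $k\ge2$ and $n\ge B^{1+1/(2k-2)}$.*

The proof is in Appendix A.2. Every $k$ is allowed for the logistic loss.

The rate $dB/n^2$ is optimal over our class of losses. For $\ell(t)=-t$ and $\Delta=1$, the excess risk equals $\frac12\|\theta-\bar u\|^2$, where $\bar u$ is the mean record. Steinke and Ullman [16] consider $2^{-\Omega(n)}\le\delta\le n^{-1-\Omega(1)}$. They show that privately estimating the mean of $n$ points of $\{\pm1\}^d$, to expected $\ell_1$ error $ad$ with $a\le1/10$, requires $n=\Omega(\sqrt{dB}/a)$. We use this only for $d\ge C\log(1/\delta)$. Scaling the points by $d^{-1/2}$ gives risk $\Omega(dB/n^2)$ for every $(\epsilon,\delta)$-DP algorithm in that range, under (2).

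**Remark 1.** The risk bound of [12] assumes only that $\ell'$ is Lipschitz. Some further regularity is needed at our noise level. Take $d=\Delta=1$, all $u_i=1$, and $\ell'(t)=-1+\min\{1,(t-1)_+\}$. The minimizer of $F$ is $1$, while
$$\mathbb E\hat F'(1)=\mathbb E\big[(1+z_1)\min\{1,(z_1+b_1)_+\}\big]\ge c\sigma\qquad(\sigma\le1).$$
The function $\hat F'$ has Lipschitz constant at most $1+\frac1n\sum_i v_i^2$. By Cauchy–Schwarz, the minimizer of $\hat F$ has expected excess risk at least $c\sigma^2$, which is of order $B/n$.

### 5.3 More General Condition

We now remove the ridge term from the target and measure the risk by $F_0$. Fix $D>0$. In Algorithm 1 take $k=1$, $R=3D$ and
$$r(\theta)=\frac\lambda2\|\theta\|^2+\chi(\theta),\qquad\chi(\theta)=\frac{2G}{3D^2}\big(\|\theta\|-2D\big)_+^3,\qquad\lambda=C_2\frac{B+\sqrt{dB}}n .\tag{4}$$

**Theorem 3.** *Let Assumption 1 hold, and suppose $\ell'<0$ everywhere. There are constants $C_0,C_1,C_2,\alpha>0$ such that this version of Algorithm 1 is $(\epsilon,\delta)$-DP under (2), for every $T\ge C_1\lambda^{-1}\log(n/\delta)$.*

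**Theorem 4.** *Under the conditions of Theorem 3,*
$$\mathbb EF_0(\theta_{\rm priv})-\min_{\|\theta\|\le D}F_0(\theta)\le C\,\frac{\sqrt{dB}+B}n .$$
*Suppose in addition that $F_0$ has a global minimizer of norm at most $D$, and that the PL inequality $\|\nabla F_0(\theta)\|^2\ge2\mu(F_0(\theta)-\min F_0)$ holds for $\|\theta\|\le3D$. Then*
$$\mathbb EF_0(\theta_{\rm priv})-\min F_0\le C\,\frac{dB+B^2}{\mu n^2}.$$

The proofs are in Appendices A.1 and A.3. The algorithm does not use $\mu$, and its privacy does not depend on the PL condition. Non-convex losses are not covered.

## 6 LOWER BOUNDS

The first result concerns the method without offsets.

**Theorem 5.** *Let $d=1$, let $\ell$ be the logistic loss, and let $\Delta=1/10$. Let $\hat\theta$ minimize (1) with all $b_i=0$ and independent $z_i\sim\mathcal N(0,\sigma^2)$. There is an absolute constant $c>0$ such that the following hold for all large $n$.*

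*(a) If $\sigma^2\le c/\sqrt n$, then no output that lies within $n^{-2}$ of $\hat\theta$ with probability $0.99$ on every dataset is $(1,0.1)$-DP. If all records instead share one noise draw, the same holds for $\sigma^2\le c/n$.*

*(b) For every $\sigma$, there is a dataset on which $\mathbb EF(\hat\theta)-F^*\ge c\min\{1,\sigma^4\}$.*

*Thus every $\sigma$ that makes $\hat\theta$ $(1,0.1)$-DP gives worst-case excess risk $\Omega(1/n)$.*

In case (a), $O(\log n)$ gradient steps of size $1/2$ reach accuracy $n^{-2}$ with probability tending to one. Theorems 1 and 3 of [12] then prescribe $\sigma^2=O(\log n/n^2)$. Both are therefore false, whether their noise is read as independent or as shared.

The second result concerns the privacy of the records.

**Theorem 6.** *Let $\ell(t)=-t$ and $\Delta=1$. For every $K$ there is $c_K>0$ with the following property. Suppose $n/B\le d\le c_Kn^2/B$. If a one-round protocol with independent locally $\rho$-zCDP randomizers has expected excess risk at most $KdB/n^2$ on every dataset, then $\rho\ge c_Kn/B$.*

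The proofs are in Appendices A.4 and A.5.

## 7 CONCLUSIONS

For smooth convex margin losses, Gaussian noise on the records and on one offset suffices for central privacy at the optimal rate. In high dimension it also gives the best local privacy compatible with that rate. Without the offset, even one-dimensional logistic regression misses the rate by a factor of order $n$.

We have not optimized the dependence on the loss and on $\Delta$. Non-convex losses, and the range where $n$ is of order $B$ or smaller, remain open.

## REFERENCES

[1] L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. *ISIT*, 2021.

[2] R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[3] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

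[4] K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR* 12, 2011.

[5] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89, 1994.

[6] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[7] J. Dufraiche, P. Mangold, M. Perrot and M. Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.

[8] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

[9] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[10] K. Fukuchi, Q. K. Tran and J. Sakuma. Differentially private empirical risk minimization with input perturbation. *Discovery Science*, 2017.

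[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[12] Y. Kang, Y. Liu, B. Niu, X. Tong, L. Zhang and W. Wang. Input perturbation: A new paradigm between central and local differential privacy. arXiv:2002.08570, 2020.

[13] D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. *COLT*, 2012.

[14] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 2000.

[15] R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis* 15, 1974.

[16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] D. Wang, M. Ye and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*, 2017.

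[19] A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

## A DETAILS OF PROOF

### A.1 Theorems 1 and 3

We treat both regularizers together. In the ridge case put $\lambda=\min\{\Delta,1\}$. In both cases $\nabla^2r\succeq\lambda I$, and $\nabla^2r$ is bounded by $C$ and $C$-Lipschitz on the ball of radius $2R$.

Consider one run with variance $\sigma^2$. Let $W$ be the $n\times(d+1)$ matrix with rows $(z_i^T,b_i)$. Fix $q\ge1$ and put
$$\kappa=\sqrt{\frac q{n\sigma^2}},\qquad\eta=\sigma\big(\sqrt{d+1}+\sqrt{2q}\big).$$
We assume, for a sufficiently small constant $c_*$, that
$$\kappa\le c_*,\qquad\sigma^2(1+d/n)\le c_*\lambda,\qquad\lambda\le1.\tag{5}$$
The constants $C$ in the lemmas do not depend on $c_*$. Condition (5) implies $n\ge c_*^{-3}$, $\lambda^{-1}\le\sigma^{-2}\le n$ and $d\le n^2$. It also implies
$$(1+\eta)^2\le Cc_*n\lambda,\qquad\frac1{\sqrt n}\le\frac1{\sqrt{n\lambda}}\le\kappa,\qquad\frac1{\sqrt n}\le\kappa\eta,\qquad\frac{\sqrt{dq}+q}n\le2\kappa.\tag{6}$$

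We use three standard Gaussian bounds [14, 17].

- For $t>0$, $\ \mathbb P[\|W\|>\sigma(\sqrt n+\sqrt{d+1}+t)]\le e^{-t^2/2}$.
- A $\mathcal N(0,\sigma^2I_{d+1})$ vector has norm above $\eta$ with probability at most $e^{-q}$.
- If $\xi\sim\mathcal N(0,\sigma^2I_d)$ and $Q\succeq0$, then $|\xi^TQ\xi-\sigma^2\operatorname{tr}Q|\le2\sigma^2\|Q\|(\sqrt{d\tau}+\tau)$ with probability at least $1-2e^{-\tau}$.

By symmetry, adjacent datasets may be assumed to differ in record $n$. Write $m_i=\theta^Tv_i+b_i$. For $s\in\{0,1\}$, let $\hat\theta_s(W)$ minimize
$$\Psi_s(\theta)=\sum_{i<n}\ell(m_i)+s\,\ell(m_n)+nr(\theta).$$
Then $\hat\theta_1$ minimizes $\hat F$, and $\hat\theta_0$ does not depend on record $n$. We compare their laws, and then compare $\hat\theta_1$ with $\theta_T$.

**Lemma 1.** *There are constants $c_0\in(0,1]$ and $\gamma>0$, and a unit vector $\omega\in\mathbb R^n$ with $\omega_n=0$ that depends only on $u_1,\dots,u_{n-1}$, with the following property. If $\|W\|\le c_0\sqrt n$ and $s\in\{0,1\}$, then at $\theta=\hat\theta_s(W)$,*
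$$\|\theta\|\le R,\qquad\sum_{i<n}\omega_i\ell'(m_i)\ge\gamma\sqrt n .$$

*Proof.* The matrix with rows $u_i^T$ has norm at most $\sqrt n$, so the matrix with rows $v_i^T$ has norm at most $2\sqrt n$. Stationarity gives $\|\nabla r(\theta)\|\le2G$. Hence $\|\theta\|\le R$ for both regularizers.

For the regularizer (4), take $\omega_i=-1/\sqrt{n-1}$ for $i<n$. Since $\sum_i m_i^2\le(2R+1)^2n$, at least $n/2$ indices $i<n$ satisfy $m_i\le4R+2$. As $\ell'$ is negative and nondecreasing, $\gamma=|\ell'(4R+2)|/2$ works.

For the ridge, let $\theta^\circ=\hat\theta_0(0)$ and $a=(\ell'(u_i^T\theta^\circ))_{i<n}$. Stationarity gives $\|\theta^\circ\|\le\|a\|/(\Delta\sqrt n)$. Therefore
$$\|a\|\ge|\ell'(0)|\sqrt{n-1}-L\sqrt n\,\|\theta^\circ\|\ge|\ell'(0)|\sqrt{n-1}-\frac L\Delta\|a\| .$$
So $\|a\|\ge2\gamma\sqrt n$ with $\gamma=\Delta|\ell'(0)|/(3(L+\Delta))$. Take $\omega=(a,0)/\|a\|$.

With noise $W$,
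$$\|\nabla\Psi_s(\theta^\circ)\|\le\big(G+L(1+R)\big)\sqrt n\,\|W\|+2G\sqrt n .$$
Strong convexity gives $\|\theta-\theta^\circ\|\le C(c_0+n^{-1/2})$. The vector $(\ell'(m_i))_{i<n}$ is thus within $C(c_0\sqrt n+1)$ of $a$. This is at most $\gamma\sqrt n$ for small $c_0$ and large $n$. ∎

By (5) and the first Gaussian bound,
$$\mathbb P\big[\|W\|>c_0\sqrt n/2\big]\le e^{-cn/\sigma^2}\le e^{-q}.\tag{7}$$

The next lemma is a tail form of Gaussian integration by parts. It follows from the classical change of variables for Gaussian measures [15].

**Lemma 2.** *Let $g\sim\mathcal N(0,\sigma^2I_d)$. Let $f$ be a $C^1$ map from an open ball $O$ to $\mathbb R^d$, with $\|f\|\le R$ and $\|Df\|\le J$. For $\tau>0$, the probability that $g\in O$ and*
$$|g^Tf(g)-\sigma^2\operatorname{div}f(g)|>2R\sigma\sqrt\tau+2J\sigma^2(\sqrt{d\tau}+\tau)$$
*is at most $2e^{-\tau}$.*

*Proof.* For $|a|\le1/(2J)$, the map $g\mapsto g-af(g)$ is injective on $O$. Its image has Gaussian measure at most one, so
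$$\mathbb E\Big[\mathbf 1_O\exp\Big(\frac{a\,g^Tf}{\sigma^2}-\frac{a^2\|f\|^2}{2\sigma^2}\Big)\det(I-aDf)\Big]\le1 .$$
For complex $|\nu|\le1/2$ we have $\log|1-\nu|\ge-\operatorname{Re}\nu-|\nu|^2$. Applied to the eigenvalues, this gives $\log\det(I-aDf)\ge-a\operatorname{div}f-a^2dJ^2$.

Put $Y=g^Tf/\sigma^2-\operatorname{div}f$ and $V=R^2/(2\sigma^2)+dJ^2$. We have shown that $\mathbb E[\mathbf 1_Oe^{aY}]\le e^{a^2V}$. Markov's inequality with $a=\pm\min\{\sqrt{\tau/V},1/(2J)\}$ finishes the proof. ∎

**Lemma 3.** *For every Borel set $E$ and $s\in\{0,1\}$,*
$$\mathbb P[\hat\theta_s\in E]\le e^{C\kappa}\,\mathbb P[\hat\theta_{1-s}\in E]+Ce^{-q}.$$

*Proof.* **Step 1: reduction to two noise vectors.** Decompose
$$W=\omega\,(g^T,\beta)+e_n(z^T,b)+W_\perp,\qquad W_\perp=(I-\omega\omega^T-e_ne_n^T)W .$$
The vectors $(g,\beta)$ and $(z,b)$ are independent $\mathcal N(0,\sigma^2I_{d+1})$ vectors, independent of $W_\perp$. By (7), it suffices to prove the lemma conditionally on $W_\perp$ with $\|W_\perp\|\le c_0\sqrt n/2$.

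Let $(\tilde u_i,\tilde b_i)$ be $(u_i,0)$ plus row $i$ of $W_\perp$. Put $u=u_n$, $v=u+z$ and
$$K(\theta,t)=\sum_{i<n}\ell(\theta^T\tilde u_i+\tilde b_i+\omega_it)+nr(\theta).$$
Then $\Psi_s(\theta)=K(\theta,g^T\theta+\beta)+s\,\ell(v^T\theta+b)$.

Let $A=\partial_tK$, so that $|A|\le G\sqrt n$. Where $A>0$, define the following functions of $(\theta,t)$:
$$\bar g=-\frac{\nabla_\theta K}A,\qquad\bar\beta=t-\theta^T\bar g,\qquad h=\bar g-\bar\beta\theta,\qquad\Lambda=-\frac{\theta^Th}A .$$
The pair $(\bar g,\bar\beta)$ is the noise that produces $(\theta,t)$ when record $n$ is absent.

For $i<n$ write $\ell_i''=\ell''(\theta^T\tilde u_i+\tilde b_i+\omega_it)$ and $\zeta_i=\omega_i\sqrt{\ell_i''}$, so that $\|\zeta\|\le\sqrt L$. Let $X(g)$ have rows $\sqrt{\ell_i''}\,(\tilde u_i+\omega_ig)^T$, and put
$$H(g)=n\nabla^2r(\theta)+X(g)^TX(g),\qquad\bar H=H(\bar g).$$
Then $\bar H\succeq n\lambda I$ and $\|X(\bar g)\bar H^{-1/2}\|\le1$.

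**Step 2: common coordinates.** Given $s$ and the noise, set
$$\theta=\hat\theta_s,\qquad t=g^T\theta+\beta,\qquad m=v^T\theta+b .$$
When $A>0$, also set $\phi=s\ell'(m)/A$ and $\xi=z-\phi h$. The stationarity condition is $\nabla_\theta K+Ag+s\ell'(m)v=0$. It gives
$$g=\bar g-\phi v,\qquad\beta=\bar\beta+\phi\,\theta^Tv,\qquad b=m+s\Lambda\ell'(m)-\theta^T(u+\xi).\tag{8}$$
Let $P_s$ be the law of $(\theta,t,\xi,b)$, with a dummy value when $A\le0$. Consider the set
$$\mathcal B=\big\{(\theta,t,\xi,b):\ A>0,\ \|(\bar g,\bar\beta)\|<2\eta,\ \|\xi\|<2\eta\big\}.$$
On $\mathcal B$ we have $\theta=\hat\theta_0(W_\perp+\omega(\bar g^T,\bar\beta))$. Lemma 1 and (6) therefore give, for every value of $m$,
$$\|\theta\|\le R,\quad A\ge\gamma\sqrt n,\quad|\phi|\le C/\sqrt n,\quad\|\phi h\|\le1,\quad L|\Lambda|\le1/2.\tag{9}$$

We claim that $P_s(\mathcal B)\ge1-2e^{-q}$ for both values of $s$. Suppose $\|(g,\beta)\|\le\eta$ and $\|(z,b)\|\le\eta$. Lemma 1 gives $\|\theta\|\le R$ and $A\ge\gamma\sqrt n$. By (8) and (6),
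$$\|(\bar g,\bar\beta)-(g,\beta)\|\le C(1+\eta)/\sqrt n<\eta .$$
Hence $\|h\|\le C\eta$ and $\|\xi-z\|\le C\eta/\sqrt n<\eta$. This proves the claim.

**Step 3: the density ratio.** On $\{A>0\}$, the map $(g,\beta,z,b)\mapsto(\theta,t,z,m)$ is a bijection onto $\{A(\theta,t)>0\}$. Its inverse is given by the first two equations of (8) and $b=m-v^T\theta$, because a stationary point of $\Psi_s$ is its unique minimizer.

For fixed $z$, this map is defined by the $C^1$ system
$$\nabla_\theta K+Ag+s\ell'(m)v=0,\qquad t-g^T\theta-\beta=0,\qquad m-v^T\theta-b=0 .$$
The Jacobian of the system in $(g,\beta,b)$ is block triangular, with absolute determinant $A^d$. By a Schur complement, its Jacobian in $(\theta,t,m)$ has determinant $\det(H(g)+s\ell''(m)vv^T)$.

Replacing $z$ by $\xi$ is a translation at fixed $(\theta,t,m)$. At fixed $(\theta,t,\xi)$, the last equation of (8) is a bijection $m\mapsto b$ of $\mathbb R$, with derivative $1+s\Lambda\ell''(m)\ge1/2$ on $\mathcal B$.

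Let $\varphi$ be the Gaussian density of the noise. On $\mathcal B$, the law $P_s$ thus has density
$$p_s=A^{-d}\,\varphi(g,\beta,z,b)\,\det H(g)\;\frac{1+s\ell''(m)\,v^TH(g)^{-1}v}{1+s\ell''(m)\Lambda}.$$
For $s=0$ we have $(g,\beta,z)=(\bar g,\bar\beta,\xi)$. From now on, $g,\beta,z,v,m,\phi$ denote the functions of $(\theta,t,\xi,b)$ obtained with $s=1$. By (8) and $\xi=z-\phi h$,
$$\|g\|^2+\beta^2=\|\bar g\|^2+\bar\beta^2-2\phi h^Tv+\phi^2\big(\|v\|^2+(\theta^Tv)^2\big),$$
$$\|z\|^2=\|\xi\|^2+2\phi h^Tz-\phi^2\|h\|^2 .$$
The terms in $h^Tz$ cancel. They would be too large in high dimension, which is why we use the coordinate $\xi$. We obtain $\log(p_1/p_0)=I_1+I_2+I_3$, where
$$I_1=\frac{2\phi h^Tu-\phi^2\big(\|v\|^2+(\theta^Tv)^2-\|h\|^2\big)}{2\sigma^2},$$
$$I_2=\log\frac{\det H(g)}{\det\bar H},\qquad I_3=\log\frac{1+\ell''(m)\,v^TH(g)^{-1}v}{1+\ell''(m)\Lambda}.$$

**Step 4: concentration under $P_0$.** Fix an integer $j\ge1$. Put $\tau=jq$ and $N=\sqrt{d\tau}+\tau$. By (6), $N/n\le2j\kappa$.

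Under $P_0$, the variables $\bar g,\bar\beta,\xi$ are the original independent Gaussians, and $\theta,h,\bar H$ are functions of $(\bar g,\bar\beta)$. Differentiating the stationarity condition at fixed $\bar\beta$ gives
$$D_{\bar g}\theta=-A\bar H^{-1}-\bar H^{-1}X(\bar g)^T\zeta\,\theta^T.\tag{10}$$
When $\|(\bar g,\bar\beta)\|<2\eta$, the last term has rank at most one and norm at most $C/\sqrt{n\lambda}$. Hence $\|D_{\bar g}\theta\|\le C/(\sqrt n\,\lambda)$ there.

Let $\Pi$ be the orthogonal projection onto the span of $u,h,\theta$. Apply the Gaussian bounds, conditionally on $(\bar g,\bar\beta)$ when they concern $\xi$. Apply Lemma 2 conditionally on $\bar\beta$. Since $\sigma^2\le\lambda$, the following hold on $\mathcal B$ outside a set of $P_0$-probability $Ce^{-\tau}$:
$$|u^T\bar g|+|\bar\beta|+\|\Pi\xi\|\le C\sigma\sqrt\tau,\qquad\big|\|\bar g\|^2-d\sigma^2\big|+\big|\|\xi\|^2-d\sigma^2\big|\le C\sigma^2N,\tag{11}$$
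$$\big|\xi^T\bar H^{-1}\xi-\sigma^2\operatorname{tr}\bar H^{-1}\big|\le\frac{CN}n,\qquad\big|\theta^T\bar g-\sigma^2\operatorname{tr}D_{\bar g}\theta\big|\le C\Big(\sigma\sqrt\tau+\frac N{\sqrt n}\Big).\tag{12}$$

**Step 5: the three terms.** Assume (9), (11) and (12). The vector $v-\xi=u+\phi h$ has norm at most $2$ and lies in the range of $\Pi$. Hence
$$\|v\|^2=d\sigma^2+O(1+\sigma^2N),\qquad(\theta^Tv)^2=O(1+\sigma^2\tau).$$
Since $|\bar\beta|\,\|\bar g\|\le C\sigma\sqrt\tau\,\eta\le C\sigma^2N$, we also have $\|h\|^2=d\sigma^2+O(\sigma^2N)$. Finally, $|h^Tu|\le C\sigma\sqrt\tau$. Therefore
$$|I_1|\le C\Big(\frac{\sqrt\tau}{\sigma\sqrt n}+\frac1{n\sigma^2}+\frac Nn\Big)\le Cj\kappa .$$

Next, $v^T\bar H^{-1}v\le C(1+\eta)^2/(n\lambda)\le C$. Since $X(g)-X(\bar g)=-\phi\zeta v^T$, the matrix $(X(g)-X(\bar g))\bar H^{-1/2}$ has rank at most one and norm at most $C/\sqrt n$. So $\bar H^{-1/2}H(g)\bar H^{-1/2}-I$ has rank at most three and norm at most $C\kappa$. It follows that
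$$|I_2|\le C\kappa,\qquad v^TH(g)^{-1}v=v^T\bar H^{-1}v+O(\kappa).$$
Replacing $v$ by $\xi$ in the last quadratic form changes it by at most $C(1+\eta)/(n\lambda)\le C\kappa$. By (12),
$$v^TH(g)^{-1}v=\sigma^2\operatorname{tr}\bar H^{-1}+O(j\kappa).$$
On the other hand, (10)–(12) and $A\ge\gamma\sqrt n$ give
$$\Lambda=\frac{-\theta^T\bar g+\bar\beta\|\theta\|^2}A=\sigma^2\operatorname{tr}\bar H^{-1}+O\Big(\frac{\sigma^2}{n\sqrt\lambda}+\sigma\sqrt{\frac\tau n}+\frac Nn\Big).$$
This error is also $O(j\kappa)$. The numerator and denominator in $I_3$ are both at least $1/2$, so $|I_3|\le Cj\kappa$.

**Step 6: transfer to $P_1$.** We have found a constant $C'$ such that, for all $j\ge1$,
$$P_0\big(\mathcal B\cap\{|\log(p_1/p_0)|>C'j\kappa\}\big)\le Ce^{-jq}.$$
For small $c_*$ we have $C'\kappa\le1/2\le q/2$. Hence
$$P_1\big(\mathcal B\cap\{|\log(p_1/p_0)|>C'\kappa\}\big)\le\sum_{j\ge1}e^{C'(j+1)\kappa}\,Ce^{-jq}\le Ce^{-q}.$$
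Thus $\mathcal B\cap\{|\log(p_1/p_0)|\le C'\kappa\}$ has probability at least $1-Ce^{-q}$ under both laws. Since $\theta$ is one of the coordinates, the lemma follows. ∎

Let $\mathcal G=\{W:\|W\|<c_0\sqrt n\}$, an open convex set. Choose the constant $\alpha$ so that $\nabla^2\hat F\preceq I/\alpha$ whenever $W\in\mathcal G$ and $\|\theta\|\le2R$.

**Lemma 4.** *On $\mathcal G$ we have $\|\theta_T-\hat\theta_1\|\le Re^{-\alpha\lambda T}$. If $T\ge C\lambda^{-1}(q+\log n)$, then the laws of $\theta_T$ and $\hat\theta_1$ are within $2e^{-q}$ in total variation.*

*Proof.* Put $\varrho=e^{-\alpha\lambda}$. On $\mathcal G$, a gradient step is $\varrho$-Lipschitz on the ball of radius $2R$ and fixes $\hat\theta_1$. By induction, $\|\theta_t-\hat\theta_1\|\le R\varrho^t$ and the iterates stay in that ball.

Let $f_t=\nabla\hat F(\theta_t)$. Then $f_{t+1}=(I-\alpha Q_t)f_t$, where $Q_t$ is the average of $\nabla^2\hat F$ over the segment from $\theta_t$ to $\theta_{t+1}$. So $\|f_t\|\le C\varrho^t$.

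Write $\operatorname{Lip}$ for the Lipschitz constant in $W\in\mathcal G$, with the Frobenius norm. By Assumption 1, $\nabla\hat F$ and $\nabla^2\hat F$ are $C\sqrt n$-Lipschitz jointly in $(\theta,W)$ on the ball times $\mathcal G$. Hence
$$\operatorname{Lip}\theta_{t+1}\le\varrho\operatorname{Lip}\theta_t+C\sqrt n .$$
This gives $\operatorname{Lip}\theta_t\le C\sqrt n/\lambda$ and $\operatorname{Lip}Q_t\le Cn^2$. In turn, $\operatorname{Lip}f_{t+1}\le\varrho\operatorname{Lip}f_t+Cn^2\varrho^t$, so
$$\operatorname{Lip}f_T\le Cn^2(T+1)\varrho^{T}.$$

Let $A_T=\sum_i\omega_i\ell'(\theta_T^Tv_i+b_i)$. By Lemma 1 and the first claim, $A_T\ge\gamma\sqrt n/2$. Define on $\mathcal G$
$$\Phi(W)=W-\frac n{A_T}\,\omega\,\big(f_T^T,\,-f_T^T\theta_T\big).$$
Replacing $W$ by $\Phi(W)$ preserves every margin at $\theta_T$ and subtracts $f_T$ from the gradient there. Therefore
$$\hat\theta_1(\Phi(W))=\theta_T(W).$$

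The supremum norm and the Lipschitz constant of $\Phi-\mathrm{id}$ are at most $n^C(T+1)\varrho^T$. For the stated $T$, this is at most $\iota=e^{-q}n^{-5}$. So $\Phi$ is injective, and its Jacobian determinant is at least $(1-\iota)^{n(d+1)}$ almost everywhere.

Since $\|W\|_F\le n$ on $\mathcal G$, the Gaussian density at $\Phi(W)$ is at least $\exp(-2n\iota/\sigma^2)$ times that at $W$. The product of these two factors is at least $1-e^{-q}$. The change of variables formula for Lipschitz maps and (7) give
$$\mathbb P[\hat\theta_1\in E]\ge(1-e^{-q})\,\mathbb P[\theta_T\in E,\ W\in\mathcal G]\ge\mathbb P[\theta_T\in E]-2e^{-q}.$$
This holds for every Borel set $E$, which proves the second claim. ∎

*Proof of Theorems 1 and 3.* Adjacent datasets have the same $\hat\theta_0$. By Lemmas 3 and 4, one run is $(C\kappa,Ce^{-q})$-DP under (5).

Take $q$ to be a constant multiple of $\log(1/\delta)$, large enough that $q\ge1$ and $Ce^{-q}\le\delta/k$. By (2), $\kappa\le C\epsilon/\sqrt{C_0}$ in each run. Choose $C_0$ so that $\kappa\le c_*$ and each run has privacy parameter at most $\epsilon/k$.

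Each variance $j\sigma^2$ satisfies
$$j\sigma^2(1+d/n)\le kC_0\big(B/n+dB/n^2\big).$$
In the ridge case, (5) follows for large $C_1$. For the regularizer (4), it follows by taking $C_2\ge C_0/c_*$ and $C_1\ge C_2$. Enlarge $C_1$ so that $T$ meets the condition of Lemma 4. Basic composition over the $k$ independent runs and post-processing finish the proof. ∎

### A.2 Theorem 2

For $s\in[0,1]$, let $\bar F_s=\mathbb E\hat F$ at noise variance $s$. This function is $\Delta$-strongly convex. Let $\vartheta(s)$ be its minimizer, so that $\vartheta(0)$ minimizes $F$. Gaussian integration by parts gives
$$\nabla\bar F_s(\theta)=\Delta\theta+\frac1n\sum_i\Big(\mathbb E\ell'(m_i)\,u_i+s\,\mathbb E\ell''(m_i)\,\theta\Big),\tag{13}$$
where $m_i\sim\mathcal N\big(\theta^Tu_i,\ s(1+\|\theta\|^2)\big)$. As $\ell''\ge0$, it follows that $\|\vartheta(s)\|\le G/\Delta$.

*Variance.* At $\theta=\vartheta(s)$, the gradient $\nabla\hat F(\theta)$ has mean zero. It is an average of $n$ independent terms, each with variance at most
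$$\mathbb E\|\ell'(m_i)v_i-\ell'(\theta^Tu_i)u_i\|^2\le2G^2ds+2L^2s(1+\|\theta\|^2).$$
By strong convexity, $\mathbb E\|\hat\theta_1-\vartheta(s)\|^2\le Cds/n$. Using Lemma 4 on $\mathcal G$, and (7) and the projection off $\mathcal G$, we get
$$\mathbb E\|\theta^{(j)}-\vartheta(j\sigma^2)\|^2\le C\Big(\frac{d\sigma^2}n+e^{-2\alpha\lambda T}+e^{-cn/\sigma^2}\Big)\le\frac{Cd\sigma^2}n.\tag{14}$$

*Bias for $k=1$.* Since $\ell''$ is Lipschitz, $|\mathbb E\ell'(m_i)-\ell'(\theta^Tu_i)|\le Cs$ at $\theta=\vartheta(0)$. By (13), $\|\nabla\bar F_s(\vartheta(0))\|\le Cs$. Hence $\|\vartheta(s)-\vartheta(0)\|\le Cs$.

*Bias for $k\ge2$.* Let $Z_0$ be standard normal and $a\in\{1,2\}$. The function $(m,\tau)\mapsto\mathbb E\ell^{(a)}(m+\sqrt\tau Z_0)$ satisfies $\partial_\tau=\frac12\partial_m^2$. Its partial derivatives up to order $k$ are therefore bounded by derivatives of $\ell$ of order at most $2k+2$.

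In (13), these functions are composed with $\theta^Tu_i$ and $s(1+\|\theta\|^2)$. So all derivatives up to order $k$ of $(s,\theta)\mapsto\nabla\bar F_s(\theta)$ have multilinear operator norm at most $C$, for $s\le1$ and $\|\theta\|\le R$.

Now differentiate $\nabla\bar F_s(\vartheta(s))=0$ repeatedly. At each order, the highest derivative of $\vartheta$ appears only once, multiplied by $\nabla^2\bar F_s\succeq\Delta I$. Induction gives $\|\vartheta^{(k)}(s)\|\le C$. The integral formula for a $k$-th finite difference then yields
$$\Big\|\sum_{j=1}^k(-1)^{j-1}\binom kj\vartheta(j\sigma^2)-\vartheta(0)\Big\|\le C\sigma^{2k}.$$

Together with (14), this gives $\mathbb E\|\theta_{\rm priv}-\vartheta(0)\|^2\le C(d\sigma^2/n+\sigma^{4k})$ for every $k\ge1$. Since $F$ is $(L+\Delta)$-smooth, (3) follows. ∎

### A.3 Theorem 4

Let $\hat F_0=\hat F-r$ and $\Gamma=\sup_{\|\theta\|\le R}\|\nabla\hat F_0(\theta)-\nabla F_0(\theta)\|$. For $\|\theta\|\le R$ and $\|w\|\le1$, Taylor's formula gives
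$$n\,w^T(\nabla\hat F_0-\nabla F_0)(\theta)=\sum_i\big\langle(z_i,b_i),\,f_i(\theta,w)\big\rangle+O(\|W\|^2),$$
where
$$f_i(\theta,w)=\ell'(\theta^Tu_i)\,(w,0)+\ell''(\theta^Tu_i)\,(w^Tu_i)\,(\theta,1).$$
Indeed, the remainder is at most $L\sum_i|w^Tz_i|\,|\theta^Tz_i+b_i|+C\sum_i(\theta^Tz_i+b_i)^2$.

Each $f_i$ is bounded by $C$ and is $C$-Lipschitz. The sum is therefore a centered Gaussian process whose increments have standard deviation at most $C\sigma\sqrt n\,\|(\theta,w)-(\theta',w')\|$. By the Sudakov–Fernique inequality and Gaussian concentration [17], its supremum has second moment at most $C\sigma^2nd$. Also $\mathbb E\|W\|^4\le C\sigma^4(n+d)^2$. Hence
$$\mathbb E\Gamma^2\le C\big(d\sigma^2/n+\sigma^4(1+d/n)^2\big)\le C\lambda^2 .$$

On $\mathcal G$, write $\theta=\hat\theta_1$ and $p=\nabla F_0(\theta)+\nabla\chi(\theta)$. Stationarity gives $\|p\|\le\Gamma+\lambda R$. The function $F_0+\chi$ is convex, and $\chi\ge0$ vanishes on the ball of radius $D$. So
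$$F_0(\theta)-\min_{\|\theta'\|\le D}F_0(\theta')\le4D\|p\| .$$

For the second claim, let $\theta^*$ be a global minimizer with $\|\theta^*\|\le D$. We have $\nabla\chi(\theta)=\nu\theta$ with $\nu\ge0$, and $\nu=0$ unless $\|\theta\|>2D$. In the latter case, $\nabla F_0(\theta)^T(\theta-\theta^*)\ge0$ gives
$$\tfrac12\nu\|\theta\|^2\le\nu\,\theta^T(\theta-\theta^*)\le p^T(\theta-\theta^*)\le\tfrac32\|p\|\,\|\theta\| .$$
In both cases $\|\nabla\chi(\theta)\|\le3\|p\|$, so $\|\nabla F_0(\theta)\|\le4\|p\|$.

Finally, $\|\theta_{\rm priv}-\theta\|\le Re^{-\alpha\lambda T}\le C\lambda$ on $\mathcal G$. By (7), the complement of $\mathcal G$ has probability at most $C\lambda^2$, and $\|\theta_{\rm priv}\|\le R$ always. Since $F_0$ is $G$-Lipschitz and $L$-smooth, the first excess risk is at most $C\lambda$. Under the additional hypotheses we also get $\mathbb E\|\nabla F_0(\theta_{\rm priv})\|^2\le C\lambda^2$, and the PL inequality gives the second bound. ∎

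### A.4 Theorem 5

Let $\psi(t)=-t\ell'(t)=t/(1+e^t)$. The derivative $\psi'$ has the sign of $1+(1-t)e^t$. So $\psi$ has a unique maximizer $t_*\in(1.27,1.28)$, with value $\psi_*=t_*-1$ and $\psi''(t_*)<0$. Moreover, $\psi''$ is bounded, $\psi\le0$ on $(-\infty,0]$, and $\psi(t)\to0$ as $t\to\infty$. Hence
$$c\min\{1,(t-t_*)^2\}\le\psi_*-\psi(t)\le C(t-t_*)^2.\tag{15}$$
Without offsets,
$$\theta\hat F'(\theta)=\Delta\theta^2-\frac1n\sum_i\psi(\theta v_i).\tag{16}$$
Put $\theta_*=\sqrt{\psi_*/\Delta}$ and $u_*=t_*/\theta_*<1$. Let $S$ consist of $n$ copies of the record $(u_*,+1)$. By (16), $\theta_*$ minimizes $F$ on $S$. Let $S'$ be obtained by replacing the last record with $(0,+1)$.

*(a)* Let $f(s)=\mathbb E\psi(s(u_*+z_1))-\Delta s^2$. Then $f(\theta_*)\le0$. By (15), for $0\le x\le\theta_*$,
$$f(\theta_*-x)\ge\Delta\theta_*x-C(x^2+\sigma^2).$$
So there is a point $s=\theta_*-O(\sigma^2+1/n)$ with $f(s)=\psi_*/(2n)$. By (15) again,
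$$\operatorname{Var}\psi(s(u_*+z_1))\le C(\sigma^4+n^{-4}).$$

On $S$, the variable $Y=-ns\hat F'(s)$ has mean $\psi_*/2$. Its variance is at most $Cn(\sigma^4+n^{-4})$ for independent noise, and at most $Cn^2(\sigma^4+n^{-4})$ for shared noise. In either case, the variance is as small as we like when $c$ is small and $n$ is large.

Passing to $S'$ changes $Y$ by $\psi(sz_n)-\psi(s(u_*+z_n))$, which tends to $-\psi_*$ in probability. Also $\hat F''\le\Delta+\frac1{4n}\sum_i v_i^2\le2$ with probability tending to one.

Thus, with probability at least $0.9$ on $S$, we have $Y\ge\psi_*/4$ and $\hat\theta\ge s+\psi_*/(8sn)$. With probability at least $0.9$ on $S'$, we have $Y\le-\psi_*/4$ and $\hat\theta\le s-\psi_*/(8sn)$. The output therefore exceeds $s$ with probability at least $0.89$ on $S$ and at most $0.11$ on $S'$. Since $0.89>0.11e+0.1$, it is not $(1,0.1)$-DP.

*(b)* On $S$, (15) and (16) give
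$$\Delta(\theta_*^2-\hat\theta^2)\ge\frac cn\sum_i\min\{1,(\hat\theta v_i-t_*)^2\}.$$
Let $V=\frac1n\sum_{j\le n/2}\min\{1,(z_{2j}-z_{2j-1})^2\}$. For real $a,b$,
$$\min\{1,a^2\}+\min\{1,b^2\}\ge\min\{1,(a-b)^2/4\}.$$
If $\hat\theta\ge\theta_*/2$, pairing consecutive terms gives $\theta_*-\hat\theta\ge cV$. If $\hat\theta<\theta_*/2$, the same bound holds because $V\le1/2$. Since $\mathbb EV\ge c\min\{1,\sigma^2\}$,
$$\mathbb EF(\hat\theta)-F^*\ge\frac\Delta2\,\mathbb E(\hat\theta-\theta_*)^2\ge c\min\{1,\sigma^4\}.\qquad∎$$

### A.5 Theorem 6

We follow the Fisher information method of [1]. Draw the coordinates of $p\in[-\frac12,\frac12]^d$ independently with density $2\cos^2(\pi x)$. This prior has Fisher information $4\pi^2$ per coordinate. Given $p$, let $u_i=X_i/\sqrt d$, where the $X_i\in\{\pm1\}^d$ are independent, with independent coordinates and mean $p$.

The score $\Sigma_i$ of $X_i$ has independent centered coordinates, each lying in an interval of length at most $8/3$. By Hoeffding's lemma, $\log\mathbb Ee^{w^T\Sigma_i}\le\|w\|^2$ for all $w$.

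The message $M_i$ has score $\mathbb E[\Sigma_i\mid M_i]$. For fixed $p$, the variational formula for relative entropy gives
$$\|\mathbb E[\Sigma_i\mid M_i]\|^2\le4\,\mathrm{KL}\big(P_{X_i\mid M_i}\,\|\,P_{X_i}\big).$$
The Fisher information matrix of $M_i$ therefore has trace at most $4I(X_i;M_i)$. This is at most $4\rho$, because any two output laws of the randomizer have relative entropy at most $\rho$.

The van Trees inequality [11] bounds the Bayes squared error for $p$ from below by $d^2$ divided by the sum of the traces of the prior and sample information. So the output $\theta$ satisfies
$$\mathbb E\|\theta-p/\sqrt d\|^2\ge\frac d{4(n\rho+\pi^2d)} .$$
Since $\mathbb E\|\bar u-p/\sqrt d\|^2\le1/n$,
$$\frac{KdB}{n^2}\ge\frac12\,\mathbb E\|\theta-\bar u\|^2\ge\frac d{16(n\rho+\pi^2d)}-\frac1{2n}.$$
The hypothesis $d\ge n/B$ gives $1/n\le dB/n^2$. Hence
$$n\rho+\pi^2d\ge\frac{n^2}{16(K+1)B}.$$
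The theorem follows with $c_K=1/(32\pi^2(K+1))$. ∎
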